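# A Short Proof of the Normal Approximation for Channel Codes Learned from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardo, Zhu and Evans expressed the maximum rate of a code learned from $m$ samples of an unknown discrete memoryless channel through the capacity and dispersion of the empirical channel. This paper gives a short proof under their hypotheses: finite alphabets, uniform training inputs, a non-exotic empirical channel, and $m$ at least of order $n^2\ln(m/\delta)$, for blocklength $n$ and confidence $1-\delta$. The proof imports no coding theorem. As in their argument, the constant in the $O(\ln n/n)$ remainder depends on the empirical channel, and an example shows that it cannot always be made to depend on the true channel alone. Under the same sample-size condition, we also obtain a version with one constant for all channels on the given alphabets. Their two non-asymptotic bounds are proved with a corrected penalty term.

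## I. Introduction

Short-packet communication is usually analyzed through the normal approximation of Strassen [1], developed further by Hayashi [2] and by Polyanskiy, Poor and Verdú [3]. This approximation requires the channel law, whereas a designer may have only samples of it. Generalization bounds for learned codes over additive noise channels appear in [4]. For discrete memoryless channels (DMCs), learning a decoding metric and a first-order rate is studied in [5].

Bernardo, Zhu and Evans [6] brought the two subjects together. Their main theorem states that, with enough samples, the best rate of a learned code follows the normal approximation of the empirical channel. They derive it from a random coding union bound for a concatenated code and from a perturbed metaconverse. Their converse then applies an estimate for product measures [3, Lemma 58] inside an optimization over all input distributions, without carrying out that optimization. The standard treatment of this step [1], [3], [7] uses several cases and the quadratic decay of mutual information near its maximizers. The original proofs of that decay had gaps, which were closed in [8] and [9].

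We compare the true and empirical channels once, for all codes together. Both directions of the normal approximation then follow from one quantile estimate, and a single linear inequality for a polytope replaces quadratic decay. The results are as follows.

- **Achievability:** We prove the bound of [6, Theorem 1] without concatenation and with a corrected penalty (Theorem 1).
- **Converse:** We prove the bound of [6, Theorem 2] with the same correction (Theorem 2). Both original bounds can fail for very small $\delta$. Both are recovered when $\delta$ is fixed and $m$ is large.
- **Asymptotic Expansion:** We prove the main theorem [6, Theorem 4] under its original sample-size and non-exoticity conditions (Theorem 4). The remainder constant depends on the empirical channel. It can be taken to depend on the true channel instead when all capacity-achieving inputs of the latter have the same positive variance (Corollary 1).

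Several ingredients are known. Threshold decoding goes back to Shannon [10], and the use of one output distribution per input type follows [2], [3]. Maximizing the Gaussian approximation at the given blocklength, through a uniform quantile estimate, appears in the work of Fang and Song on entanglement-assisted coding [11]. Our Lemmas 2 and 3 are elementary classical counterparts of their estimates. Identity (12) and Pinsker's inequality are also the starting point of [9], and our polytope inequality is a case of linear programming sensitivity, as in Hoffman [12].

Section II sets up the problem, Sections III and IV state the results, and Section V concludes. The proof of the main theorem consists of Appendices A and C.

*Notation:* Logarithms are natural. The standard normal distribution function is $\Phi$, and $\mathcal Q=1-\Phi$. A channel $U$ has rows $U_x=U(\cdot|x)$, and $PU$ is its output distribution under input $P$. An $n$-type is the empirical distribution of a word of length $n$. On an alphabet of size $a$ there are at most $(n+1)^{a-1}$ such types, and the words of type $P$ have total $P^n$-probability at least $(n+1)^{-a}$ [13, Sec. 11.1].

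## II. Problem Formulation

The unknown DMC $W$ has finite alphabets $\mathcal X,\mathcal Y$ of sizes $a,b\ge2$. The training set $\mathcal D_m$ consists of $m$ independent pairs with law $W(y|x)/a$. Row $\hat W_x$ of the empirical channel is the empirical distribution of the outputs observed with input $x$. It is arbitrary if $x$ does not occur. Throughout, $\epsilon,\delta\in(0,1)$.

A code $\mathcal C$ has codewords $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$ and decoding sets $D_1,\dots,D_M$ that partition $\mathcal Y^n$. Its error probability over $U$ is
$$
P_e(\mathcal C,U)=1-\frac1M\sum_{j=1}^M U^n(D_j|\mathbf x_j).
$$
Let $M^*(U,n,\epsilon)$ be the largest size of a code with $P_e(\mathcal C,U)\le\epsilon$.

**Definition 1** ([6]). An $(M,n,\epsilon,\delta)$ learning-based code is an algorithm that maps $\mathcal D_m$ to a code $\mathcal C$ of size $M$ and length $n$ such that
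$$
\mathbb P\{P_e(\mathcal C,W)\le\epsilon\}\ge1-\delta. \tag{1}
$$
The largest rate $n^{-1}\ln M$ of such a code is denoted $R^*$.

**Lemma 1.** $nR^*=\ln M^*(W,n,\epsilon)$.

*Proof.* An algorithm satisfying (1) outputs at least one code with error at most $\epsilon$. Conversely, an algorithm that always outputs an optimal code for $W$ satisfies (1). ∎

The latter algorithm is tailored to $W$, so it does not show that $R^*$ can be learned. Theorem 4 therefore also exhibits a single algorithm that works for every $W$.

## III. Non-asymptotic Performance Bounds

Define
$$
\gamma=\frac{(ab-1)\ln(m+1)+\ln(1/\delta)}{m},\qquad
\eta=\min\Big\{1,\frac am\Big((b-1)\ln(m+1)+\ln\frac a\delta\Big)\Big\},
$$
and $\kappa_k=\sqrt{1-(1-\eta)^k}$. Since $\ln a\le(a-1)\ln2$, we have $\eta\le a\gamma$. Hence
$$
\kappa_k\le\sqrt{k\eta}\le\sqrt{ak\gamma}. \tag{2}
$$
The following proposition contains all the statistics needed for the main theorem.

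**Proposition 1.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $k$ and every code $\mathcal C$ of length $k$,
$$
|P_e(\mathcal C,W)-P_e(\mathcal C,\hat W)|\le\kappa_k .
$$

*Proof.* See Appendix A.

### A. Achievability Result

For a channel $U$ and an input distribution $P$, write $i_P(x,y)=\ln\frac{U(y|x)}{PU(y)}$.

**Theorem 1.** Fix $M$, $n$ and $P$. There is an algorithm, not depending on $W$, whose code of size $M$ and length $n$ satisfies, on $\mathcal E$,
$$
P_e(\mathcal C,W)\le\min_{1\le k\le n}\Big\{\mathbb E\min\big\{1,(M-1)e^{-\sum_{t=1}^k i_P(X_t,Y_t)}\big\}+\kappa_k\Big\}.
$$
Here $i_P$ is computed for $\hat W$, and the pairs $(X_t,Y_t)$ are independent with law $P\times\hat W$.

*Proof.* See Appendix B.

The factor $M-1$ is no larger than the factor $L(\lceil M^{1/L}\rceil^L-1)$, $L=\lfloor n/k\rfloor$, that appears in [6].

### B. Converse Result

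Let $\beta_\alpha(\mu,\nu)$ be the least acceptance probability under $\nu$ of a randomized test that accepts with probability at least $\alpha$ under $\mu$.

**Theorem 2.** On $\mathcal E$, the size of every $(M,n,\epsilon,\delta)$ learning-based code satisfies, for every distribution $Q$ on $\mathcal Y^n$,
$$
M\le\sup_{P_{X^n}}\frac1{\beta_{\max\{0,1-\epsilon-\kappa_n\}}(P_{X^n}\times\hat W^n,\;P_{X^n}\times Q)} .
$$

*Proof.* See Appendix B.

*Remark:* The penalty in [6] is $\sqrt{1-e^{-k\gamma}}$. It does not account for each row being estimated from only about $m/a$ samples, and Example 1 in Appendix E shows that both bounds can fail with it. However, if $(m+1)\delta\ge4a$ and $m\gamma^2\le1$, then
$$
m(\gamma-\eta)\ge(a-1)\ln((m+1)\delta)-a\ln a\ge(a-1)\ln2\ge m\gamma^2/2 .
$$
Thus $\eta\le\gamma-\gamma^2/2\le1-e^{-\gamma}$, and $\kappa_k$ is at most the original penalty. For fixed $\delta$, this covers all large $m$.

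## IV. Asymptotic Results

The proof of the main theorem uses one limit theorem.

**Theorem 3** (Berry–Esseen [14, Sec. XVI.5]). Let $S$ be a sum of independent centered variables $\xi_t$, with $\sigma^2=\operatorname{Var}S>0$ and $\Theta=\sum_t\mathbb E|\xi_t|^3<\infty$. Then $|\mathbb P\{S\le s\sigma\}-\Phi(s)|\le6\Theta/\sigma^3$ for all real $s$.

For $(X,Y)\sim P\times U$, put
$$
I(P,U)=\mathbb E\,i_P(X,Y),\qquad V(P,U)=\mathbb E\operatorname{Var}[i_P(X,Y)\mid X].
$$
The capacity is $C(U)=\max_PI(P,U)$. Let $V_{\min}(U)$ and $V_{\max}(U)$ be the extreme values of $V(P,U)$ over capacity-achieving $P$. The dispersion $V_\epsilon(U)$ is $V_{\min}(U)$ for $\epsilon\le1/2$ and $V_{\max}(U)$ otherwise.

After unreachable outputs are deleted, all capacity-achieving inputs induce the same strictly positive output distribution $Q^*$, and
$$
g(x):=C(U)-\mathrm{KL}(U_x\|Q^*)\ge0\quad\text{for all }x \tag{3}
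$$
[15, Theorem 4.5.1 and its corollaries]. Let $v(x)$ be the variance of $\ln(U_x/Q^*)$ under $U_x$. The channel is *exotic* [3] if $V_{\max}(U)=0$ and some $x$ has $g(x)=0<v(x)$.

Finally, set $z=\Phi^{-1}(\epsilon)=-\mathcal Q^{-1}(\epsilon)$ and
$$
G_n(U)=\max_{n\text{-types }P}\Big\{nI(P,U)+z\sqrt{nV(P,U)}\Big\}.
$$
Our algorithm returns a largest code of length $n$ with $P_e(\mathcal C,\hat W)\le\epsilon-\kappa_n$. Denote its rate by $\hat R$.

**Theorem 4.** There are $K$ and $n_1$, depending only on $\epsilon$ and $a$, with the following property. Suppose that
$$
n_1\le n\le\sqrt{\frac{m}{(ab-1)\ln(m+1)-\ln\delta}}. \tag{4}
$$
Then for every $W$, on the event $\mathcal E$ of probability at least $1-\delta$:

1. The learned code has error at most $\epsilon$ over $W$, and
$$
G_n(\hat W)-K\ln n\le n\hat R\le nR^*\le G_n(\hat W)+K\ln n. \tag{5}
$$
2. If $\hat W$ is not exotic, or if $\epsilon\le1/2$, then both $R^*$ and $\hat R$ equal
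$$
C(\hat W)-\sqrt{\frac{V_\epsilon(\hat W)}{n}}\,\mathcal Q^{-1}(\epsilon)+O\Big(\frac{\ln n}{n}\Big). \tag{6}
$$
The remainder is at most $(K\ln n+K')/n$ in absolute value, where $K'$ depends only on $\hat W$ and $\epsilon$.

*Proof.* See Appendix C.

Part 2 is [6, Theorem 4]. The remainder in [6] also depends on $\hat W$, through its Berry–Esseen ratio. This matters because $\hat W$ changes with $m$. Example 2 in Appendix E shows that (6) can fail with every constant that depends only on $W$ and $\epsilon$. Part 1 is free of this difficulty, and so is (6) under an extra hypothesis.

**Corollary 1.** Suppose $V_{\min}(W)=V_{\max}(W)>0$. Under (4) and on $\mathcal E$, (6) holds for all large $n$, with the threshold and the remainder constant depending only on $W$ and $\epsilon$.

*Proof.* See Appendix D.

The learner may also be given the code size in advance, as in Definition 1. Let it minimize $P_e(\mathcal C,\hat W)$ among codes of that size. Two applications of Proposition 1 give (1) for $M=M^*(W,n,\epsilon-2\kappa_n)$. Under (4), and for large $n$, Lemma 3 below shows that this $M$ has rate $R^*-O(\ln n/n)$.

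## V. Summary and Future Work

Under condition (4), with probability at least $1-\delta$, every code has the same error over the true and empirical channels up to $O(n^{-1/2})$. A change of that size in the target error moves the optimal rate by $O(\ln n/n)$, uniformly over channels. These two facts and a finite-dimensional maximization give the normal approximation for learned codes. We have not addressed whether (4) can be weakened, or whether the exhaustive search in the learner can be avoided.

## Appendix A: Proof of Proposition 1

If $\eta=1$, take $\mathcal E$ to be the sure event. Otherwise, let $F(p,q)=(\sum_y\sqrt{p(y)q(y)})^2$ be the squared Bhattacharyya coefficient. Let $\mathcal E$ be the event that every $x$ occurs in $\mathcal D_m$ and satisfies $F(W_x,\hat W_x)\ge1-\eta$.

Fix $x$, put $p=W_x$, and let $N\sim\mathrm{Binomial}(m,1/a)$ count the occurrences of $x$. Given $N\ge1$, the corresponding outputs are independent with law $p$. For an $N$-type $q$, a change of measure from $p$ to $q$ and the weighted AM–GM inequality give
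$$
\mathbb P\{\hat W_x=q\mid N\}\le\prod_{y:q(y)>0}\Big(\frac{p(y)}{q(y)}\Big)^{Nq(y)}\le F(p,q)^N .
$$
Sum over the types with $F(p,q)<1-\eta$. The condition on $x$ fails with probability at most
$$
(m+1)^{b-1}\,\mathbb E(1-\eta)^N=(m+1)^{b-1}(1-\eta/a)^m\le\delta/a ,
$$
the conditional bound being trivial when $N=0$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

The coefficient $F$ is multiplicative over products. Also, Cauchy–Schwarz applied to $|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ gives $\mathrm{TV}(p,q)^2\le1-F(p,q)$ for the total variation distance. On $\mathcal E$, therefore,
$$
|W^k(D|\mathbf x)-\hat W^k(D|\mathbf x)|\le\kappa_k
$$
for all words $\mathbf x$ and sets $D$. Average over the messages. ∎

## Appendix B: Proofs of Theorems 1 and 2

These are the arguments of [3, Theorems 16 and 27], applied to $\hat W$.

**Theorem 1.** Take the minimizing $k$. Draw $M$ codewords independently from $P^k$ and use maximum likelihood decoding for $\hat W$. Given the transmitted and received words, Markov's inequality shows that another codeword has at least the same likelihood with probability at most $e^{-\sum_t i_P(X_t,Y_t)}$. By the union bound, the best code for $\hat W$ has error over $\hat W$ at most the stated expectation. Choose this code, apply Proposition 1, and pad to length $n$. ∎

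**Theorem 2.** Some code of size $M$ has error at most $\epsilon$ over $W$. On $\mathcal E$, its error over $\hat W$ is at most $\epsilon+\kappa_n$. Let $P_{X^n}$ be the law of its transmitted word. Given $(\mathbf x,\mathbf y)$, choose $j$ uniformly among the messages with $\mathbf x_j=\mathbf x$, and accept if $\mathbf y\in D_j$. This test accepts with probability at least $1-\epsilon-\kappa_n$ under $P_{X^n}\times\hat W^n$, and with probability $1/M$ under $P_{X^n}\times Q$. ∎

## Appendix C: Proof of Theorem 4

The first lemma needs no lower bound on the variance. This lets us treat all input types alike.

**Lemma 2.** Given $\epsilon$ and $c>0$, there are $K_0,n_1$ with the following property. Let $n\ge n_1$, and let $S$ be a sum of $n$ independent centered variables with $\mathbb Ee^{|\xi_t|}\le2n$. Write $\sigma^2=\operatorname{Var}S$. Then
$$
\mathbb P\{S\le z\sigma-K_0\ln n\}\le\epsilon-\frac c{\sqrt n},\qquad
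\mathbb P\{S\le z\sigma+K_0\ln n\}\ge\epsilon+\frac c{\sqrt n}. \tag{7}
$$

*Proof.* Let $n\ge3$ and $B=3\ln n$. For $r=2,3$, the function $u^re^{-u}$ decreases on $[B,\infty)$, so
$$
\mathbb E[|\xi_t|^r;\,|\xi_t|>B]\le2nB^re^{-B}\le B^r/n .
$$
It follows that $\sigma\le2B\sqrt n$ and $\Theta\le B\sigma^2+B^3$. Put
$$
A=\frac{12+2c}{\min_{|s-z|\le1}\Phi'(s)}>1,\qquad \lambda=\sqrt{\frac2{\min\{\epsilon,1-\epsilon\}}}>1 .
$$

Suppose $\sigma\ge AB$, and let $h=B/\sigma$. The Berry–Esseen error is at most $12h$, and $c/\sqrt n\le2ch$. Since $Ah\le1$, the values $\Phi(z\pm Ah)$ differ from $\epsilon$ by at least $(12+2c)h$. So (7) holds with $AB$ in place of $K_0\ln n$.

Suppose $\sigma<AB$. Chebyshev's inequality gives $\mathbb P\{|S|\ge\lambda AB\}\le\lambda^{-2}$. Once $c/\sqrt n\le\lambda^{-2}$, (7) holds with $(|z|+\lambda)AB$ in place of $K_0\ln n$.

Thus $K_0=3(|z|+\lambda)A$ works in both cases. ∎

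**Lemma 3.** Given $\epsilon$, $a$ and $c>0$, there are $K,n_1$ such that, for every channel $U$ with $a$ inputs, every $n\ge n_1$ and every $\epsilon'$ with $|\epsilon'-\epsilon|\le c/\sqrt n$,
$$
|\ln M^*(U,n,\epsilon')-G_n(U)|\le K\ln n .
$$

*Proof.* Send a word $\mathbf x$ of type $P$ over $U$, and let
$$
J=\ln\frac{U^n(\mathbf Y|\mathbf x)}{(PU)^n(\mathbf Y)}=\sum_{t=1}^n i_P(x_t,Y_t).
$$
This sum has mean $nI(P,U)$ and variance $nV(P,U)$. Since $P(x_t)\ge1/n$, each summand $i$ satisfies $e^i\le n$. Moreover, $\mathbb Ee^{-i}\le1$ and $0\le\mathbb Ei\le\ln n$. Therefore $\mathbb Ee^{|i-\mathbb Ei|}\le2n$, and Lemma 2, with $c+1$ in place of $c$, applies to $J-\mathbb EJ$.

**Converse.** Put $T=G_n(U)+K_0\ln n$. Every word satisfies $\mathbb P\{J>T\}\le1-\epsilon'-n^{-1/2}$. If codeword $\mathbf x_j$ has type $P_j$, splitting $D_j$ according to whether $J>T$ gives
$$
U^n(D_j|\mathbf x_j)\le1-\epsilon'-n^{-1/2}+e^T(P_jU)^n(D_j).
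$$
The decoding sets are disjoint, so $\sum_j(P_jU)^n(D_j)$ is at most the number of types. Averaging over a code with error at most $\epsilon'$ yields
$$
M\le\sqrt n\,(n+1)^ae^T. \tag{8}
$$

**Achievability.** Let $P$ attain $G_n(U)$, and put $T=G_n(U)-K_0\ln n$. Draw $M$ codewords independently and uniformly from the words of type $P$. Decode to the first codeword that passes the test
$$
U^n(\mathbf y|\mathbf x)>e^T(PU)^n(\mathbf y),
$$
and arbitrarily if none does. The transmitted word fails the test with probability at most $\epsilon'-n^{-1/2}$.

For any possible $\mathbf y$, a word drawn from $P^n$ passes with probability at most $e^{-T}$, by Markov's inequality. Conditioning on its type being $P$ increases this bound by a factor of at most $(n+1)^a$. The expected error is thus at most
$$
\epsilon'-n^{-1/2}+(M-1)(n+1)^ae^{-T}.
$$
Hence some code with error at most $\epsilon'$ has size
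$$
M=\Big\lceil\frac{e^T}{\sqrt n\,(n+1)^a}\Big\rceil. \tag{9}
$$
Bounds (8) and (9) prove the lemma. ∎

**Proof of part 1.** By (2) and (4), $\kappa_n\le\sqrt{a/n}$. On $\mathcal E$, Proposition 1 shows that the learned code has error at most $\epsilon$ over $W$, and that
$$
e^{n\hat R}=M^*(\hat W,n,\epsilon-\kappa_n)\le M^*(W,n,\epsilon)\le M^*(\hat W,n,\epsilon+\kappa_n). \tag{10}
$$
The middle term is $e^{nR^*}$ by Lemma 1. Apply Lemma 3 with $c=\sqrt a$ to the outer terms to obtain (5). ∎

**Proof of part 2.** This follows from (5) and the next lemma, applied to $U=\hat W$.

**Lemma 4.** If $U$ is not exotic, or if $\epsilon\le1/2$, then for all $n\ge1$,
$$
G_n(U)=nC(U)+z\sqrt{nV_\epsilon(U)}+O(1), \tag{11}
$$
with a constant depending only on $U$ and $\epsilon$.

*Proof.* We omit $U$ from the notation. All implied constants are independent of $P$ and $n$. Write $g_P$ and $v_P$ for the $P$-averages of $g$ and $v$. Expanding the divergences gives
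$$
\Delta:=C-I(P)=g_P+\mathrm{KL}(PU\|Q^*). \tag{12}
$$
Both terms are nonnegative by (3). So $P$ achieves capacity exactly when the vector $u_P=(g_P,\,PU-Q^*)$ vanishes, and in that case $V(P)=v_P$. Pinsker's inequality and $g_P\le\Delta\le\sqrt{C\Delta}$ give $\|u_P\|=O(\sqrt\Delta)$.

*Step 1: replace $V(P)$ by the linear function $v_P$.* The densities $i_P$ and $\ln(U_x/Q^*)$ differ by $\ln r(y)$, where $r=PU/Q^*$. The seminorm $f\mapsto(\mathbb E\operatorname{Var}[f|X])^{1/2}$ is bounded by the $L^2$ norm. Also $r\ln^2r\le(r-1)^2$, which is the inequality $|s|\le|\sinh s|$ for $r=e^{2s}$. Hence
$$
\big|\sqrt{V(P)}-\sqrt{v_P}\big|^2\le\sum_yQ^*r\ln^2r\le\sum_yQ^*(r-1)^2=O(\Delta). \tag{13}
$$

*Step 2: bound $v_P$.* We claim that $z(\sqrt{v_P}-\sqrt{V_\epsilon})\le O(\sqrt\Delta)$.

The points $(u_P,zv_P)$ form a polytope, since they are an affine image of the simplex. Its highest point on the axis $u=0$ has height $zV_\epsilon$. Among the finitely many linear inequalities defining the polytope, one must cut off the axis at that point. It reads
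$$
zv_P\le zV_\epsilon+\ell(u_P)\quad\text{for all }P,
$$
with $\ell$ linear. If $V_\epsilon>0$, the claim follows on dividing $z(v_P-V_\epsilon)\le O(\sqrt\Delta)$ by $\sqrt{v_P}+\sqrt{V_\epsilon}$.

If $V_\epsilon=0$ and $z\le0$, the claim is trivial. If $V_\epsilon=0$ and $z>0$, non-exoticity says that $v(x)=0$ whenever $g(x)=0$. Then $v_P=O(g_P)=O(\Delta)$, and the claim again follows.

*Step 3: maximize.* Steps 1 and 2 give a constant $A$ such that
$$
z\big(\sqrt{V(P)}-\sqrt{V_\epsilon}\big)\le A\sqrt\Delta\quad\text{for all }P. \tag{14}
$$
Thus $nI(P)+z\sqrt{nV(P)}$ exceeds $nC+z\sqrt{nV_\epsilon}$ by at most $A\sqrt{n\Delta}-n\Delta\le A^2/4$.

For the lower bound, round a capacity-achieving input with variance $V_\epsilon$ to an $n$-type $P$, changing each entry by at most $1/n$. Then $u_P$ and $v_P-V_\epsilon$ are $O(1/n)$. By (12) and $\mathrm{KL}(PU\|Q^*)\le\sum_yQ^*(r-1)^2$, we have $\Delta=O(1/n)$. Now (13) gives $\sqrt{V(P)}=\sqrt{V_\epsilon}+O(n^{-1/2})$, which proves (11). ∎

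## Appendix D: Proof of Corollary 1

Here constants depend only on $W$ and $\epsilon$. For large $n$ we have $\eta\le a/n^2<1$. On $\mathcal E$, every input occurs and $\mathrm{TV}(W_x,\hat W_x)\le\sqrt a/n$. Pairs of probability zero are never observed, so $\hat W=(1+O(1/n))W$ entrywise. The same relation holds between $P\hat W$ and $PW$, and so the two information densities differ by $O(1/n)$.

The density for $W$ lies between $\ln w$ and $\ln(1/P(x))$, where $w$ is the least positive entry of $W$. Its second moment is therefore bounded uniformly in $P$. Consequently, uniformly in $P$,
$$
I(P,\hat W)=I(P,W)+O(1/n),\qquad V(P,\hat W)=V(P,W)+O(1/n).
$$
It follows that $G_n(\hat W)=G_n(W)+O(1)$ and $C(\hat W)=C(W)+O(1/n)$. Moreover, every capacity-achieving input of $\hat W$ has $\Delta=O(1/n)$ for $W$.

Apply (14) to $W$ with $z=1$ and with $z=-1$. Since $V_{\min}(W)=V_{\max}(W)$, this gives $\sqrt{V_\epsilon(\hat W)}=\sqrt{V_\epsilon(W)}+O(n^{-1/2})$. Lemma 4 for $W$ now yields
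$$
G_n(\hat W)=nC(\hat W)+z\sqrt{nV_\epsilon(\hat W)}+O(1).
$$
Substitute this into (5). ∎

## Appendix E: Two Examples

These examples explain the form of the statements and are not used in the proofs.

**Example 1 (the penalty of [6] can be too small).** Take $a=200$, $\mathcal Y=\{0,1\}$ and $n=8$. Input 1 produces a fair bit, and every other input produces 0. Put $\delta=(1-1/a)^m$. Then $\gamma\to-\ln(0.995)$ as $m\to\infty$, so $\sqrt{1-e^{-8\gamma}}<0.21$ for large $m$.

Let $\mathcal E_y$ be the event that all inputs occur and that input 1 always produces $y$. Its probability is at least $(1-\frac1{2a})^m-a\delta$, which exceeds $\delta$ for large $m$.

On $\mathcal E_1$, the empirical channel is noiseless on inputs 1 and 2. With $P$ uniform on these inputs and $M=128$, the bound of [6, Theorem 1] is less than $127/256+0.21<0.71$. But every code of this size has success probability at most
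$$
\frac1M\sum_{\mathbf y}\max_{\mathbf x}W^8(\mathbf y|\mathbf x)=\frac{(3/2)^8}{128}<0.21 .
$$

On $\mathcal E_0$, the empirical channel always outputs 0. With $Q$ concentrated on the zero word and $\epsilon=2^{-9}$, the bound of [6, Theorem 2] gives $M\le(1-2^{-9}-0.21)^{-1}<2$. But the repetition code on inputs 1 and 2 has two words and error $2^{-9}$.

**Example 2 (the constant in (6) cannot depend on $W$ and $\epsilon$ alone).** Let the ten rows of $W$ be the cyclic shifts of
$$
p=(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0)\quad\text{and}\quad q=(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18).
$$
Every row has entropy $\ln4$, so $C=C(W)=\ln(5/4)$ and $Q^*$ is uniform. We have $v=0$ on the $p$-rows and $v=\ln^22$ on the $q$-rows. Hence $V_{\min}(W)=0$. For fixed $\epsilon<1/2$, Lemmas 1, 3 and 4 give $R^*=C+O(\ln n/n)$.

Given the input counts, the empirical rows are independent. By the central limit theorem and the delta method, there is $p_0>0$ such that, for all large $m$, the following hold with probability at least $p_0$:

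- All inputs occur, and every entry of $\hat W-W$ has absolute value at most $m^{-1/3}$.
- Every $q$-row satisfies $m^{-1/2}\le\ln4-H(\hat W_x)\le2m^{-1/2}$, where $H$ denotes entropy.

Entropy is stationary at a uniform distribution. So, on this event, the empirical $p$-rows have entropy $\ln4-O(m^{-2/3})$. Likewise, the uniform input on the $q$-rows has output entropy $\ln5-O(m^{-2/3})$, whence
$$
C(\hat W)\ge C+m^{-1/2}-O(m^{-2/3}).
$$
An input with mass $\theta$ on the $q$-rows has mutual information at most $C+2\theta m^{-1/2}+O(m^{-2/3})$. Thus $C(\hat W)=C+O(m^{-1/2})$. Every capacity-achieving input of $\hat W$ has $\theta\ge\frac12-o(1)$, and its output distribution tends to the uniform one. Therefore $V_{\min}(\hat W)\ge\frac12\ln^22-o(1)$, and $\hat W$ is not exotic.

Fix $\delta<p_0$, take $n=\lfloor\gamma^{-1/2}\rfloor\le\sqrt m$, and let $m\to\infty$. Condition (4) holds. Yet, with probability greater than $\delta$, the first two terms of (6) fall below $R^*$ by at least a positive constant times $n^{-1/2}$.
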